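# What does minimal dispersion cost in classification? The trade-off for smooth boundaries in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gandar, Loosli and Deffuant proposed choosing the sample of a classification problem by minimising its dispersion. We determine the worst-case price of this choice for $n$ noiseless, non-adaptive labels in the unit square, when the positive class lies in the square and both classes satisfy a rolling-ball condition. Measure the error by the largest distance from a misclassified point to the true boundary. Among samples whose dispersion is within a factor $1+\eta$ of the minimum, the best error has order
$$\frac1{\sqrt n+\eta n}+n^{-2/3}.$$
This holds up to constants for $\eta\le n^{-1/3}(\log n)^{-2/3}$, and up to a factor $(\log n)^{2/3}$ for larger $\eta\le1$. In particular, every exact minimiser has error of order $n^{-1/2}$, although $n^{-2/3}$ is attainable. For a small enough rolling radius, the misclassified area of every minimiser also has worst-case order $n^{-1/2}$.

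**Keywords:** active learning, classification, dispersion, minimax design, thin coverings, geometric rigidity.

---

## 1. Introduction

An oracle gives the label of any point of the cube $I^s=[0,1]^s$. We must choose $n$ points in advance and reconstruct the two classes from their labels. Which points should we choose?

Gandar, Loosli and Deffuant [5] met this question in the computation of viability kernels, where labels are expensive. They proposed minimising the dispersion
$$\delta(X)=\max_{y\in I^s}\min_{x\in X}|x-y|,$$
and proved that the error is $O(\delta(X))$ when a ball of fixed radius rolls inside both classes. Their title asks whether this criterion is optimal. Its minimisers are the minimax designs of Johnson, Moore and Ylvisaker [9], a standard choice in computer experiments. For the uniform approximation of Sobolev functions, dispersion does determine the order of the error (see [14]).

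For classification, Korostelev and Tsybakov [13] showed that a regular grid cannot exploit the smoothness of a boundary in the worst case, whereas random designs can (see also [7, 16, 20]). This does not settle the question of [5], because grids do not minimise Euclidean dispersion. The minimisers are unknown for large $n$, even in the plane. There they have the asymptotic density of the hexagonal lattice [11], with an excess of order $\sqrt n$ points [19], and most of their local patterns are nearly hexagonal [6]. These facts leave room for many defects and for curved rows. They do not control the long, thin empty regions on which classification depends.

We answer the question in the plane, in the worst case over rolling-ball classes whose positive part lies in the square. Let $\delta_n$ be the least dispersion of $n$ points.

- If $\delta(X)\le(1+\eta)\delta_n$ with $0\le\eta\le1$, every learner can be forced to err at distance of order $1/(\sqrt n+\eta n)+n^{-2/3}$ from the boundary (Theorem 1).
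- If $\eta=O(n^{-1/2})$ and the rolling radius is a small enough constant, every learner can be forced to misclassify an area of order $n^{-1/2}$ (Theorem 2). Every minimiser thus attains the worst order that the bound of [5] allows.
- The first bound is attained, with $(\log n/n)^{2/3}$ in place of $n^{-2/3}$ (Theorem 3). For $\eta\ge Cn^{-1/2}$ the samples are explicit.

To our knowledge, these are the first lower bounds that separate minimax designs from optimal designs for this problem, and the first determination of the trade-off.

Section 2 shows, in every dimension, that the relevant empty regions are caps. Section 3 proves the lower bounds and Section 4 gives the construction. Section 5 discusses what remains open.

## 2. The depth of the errors is governed by empty caps

**Targets and errors:**

Balls are open. Fix $s\ge2$ and $0<R\le1/16$. Let $\mathcal F_R$ be the set of functions $f:\mathbb R^s\to\{-1,+1\}$ such that:

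- $f=-1$ outside $I^s$;
- every $x$ lies in the closure of a ball of radius $R$ on which $f$ is identically $f(x)$.

The second condition is the regularity hypothesis of [5]. We identify $f$ with its positive class.

A learner is any map from the labels on $X$ to a measurable function $\hat f:I^s\to\{-1,+1\}$. Define
$$L_1(X)=\inf_{\text{learner}}\ \sup_{f\in\mathcal F_R}\operatorname{vol}\{\hat f\ne f\},\qquad 
L_\infty(X)=\inf_{\text{learner}}\ \sup_{f\in\mathcal F_R}\ \sup_{x\in I^s}\operatorname{dist}\big(x,\{f=\hat f(x)\}\big).$$
The first loss is half the generalisation error of [5]. The second is the depth of the worst mistake, which the proof in [5] also bounds.

If $f_0,f_1\in\mathcal F_R$ agree on $X$, then $L_1(X)\ge\frac12\operatorname{vol}\{f_0\ne f_1\}$. If they also take opposite constant values on a ball of radius $t$, then $L_\infty(X)\ge t$.

We write $\lesssim$ and $\asymp$ for bounds up to constants. These may depend on $s$ and $R$, but are absolute in Lemmas 1–4. Throughout, $n$ is sufficiently large.

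**Cap dispersion of a sample:**

A cap of height $t\le\rho$ of the ball $B(o,\rho)$ is a set $\{x\in B(o,\rho):(x-o)\cdot v>\rho-t\}$, where $|v|=1$. Let $\kappa_\rho(X)$ be the supremum of the heights of the caps that miss $X$, over all balls of radius $\rho$ contained in $I^s$.

A cap of height $t$ contains a ball of diameter $t$, so $\kappa_\rho(X)\le2\delta(X)$. It also contains a cylinder of height $t/2$ and radius $\sqrt{\rho t}/2$, which is much wider than that ball.

The next two propositions are preliminary. Empty caps play a similar role for random polytopes [2], and the exponent $2/(s+1)$ is classical [13, 16].

**Proposition 1:** *Every sample satisfies $L_\infty(X)\ge\kappa_{2R}(X)/6$. If $\kappa_R(X)<R/2$, then $L_\infty(X)\le2\kappa_R(X)$ and $L_1(X)\lesssim\kappa_R(X)$.*

**Proof:**

1. Suppose $B=B(o,2R)\subset I^s$ has an empty cap of axis $v$ and height $t$. Let $K$ be the union of the balls $B(y,R)$ with
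$$|y-o|\le R,\qquad (y-o)\cdot v\le R-t/3. \tag{1}$$
Both $B$ and $K$ are convex unions of balls of radius $R$, so both belong to $\mathcal F_R$.

   The set $K$ contains $B(o,2R-t/3)$. It also contains each radius of $B$ whose direction $w$ satisfies $w\cdot v\le1-t/(3R)$. Hence every $x\in B\setminus K$ satisfies
$$(x-o)\cdot v>(2R-t/3)\big(1-t/(3R)\big)>2R-t.$$
So $B$ and $K$ give the same labels. But $B\setminus K$ contains the cap of height $t/3$, and hence a ball of radius $t/6$.

2. For the upper bounds, output any $\hat f\in\mathcal F_R$ consistent with the labels. Suppose it makes a mistake at $x$ of depth $d\ge t$, where $0<t\le R$.

   Then $B(x,t)$ lies in a ball $B$ of radius $R$ on which $f$ is constant. This is clear if $d\ge R$. Otherwise, let $y$ be a nearest point of the closure of the other class. By compactness, $y$ lies in the closures of two balls of radius $R$ with opposite labels. They are tangent at $y$, and one of them contains $B(x,d)$.

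   Also, $x$ lies in the closure of a ball $B'$ of radius $R$ on which $\hat f$ is constant. The centres of $B$ and $B'$ are at most $2R-t$ apart, so $B\cap B'$ contains a cap of height $t/2$ of each ball. This intersection misses $X$. One of the two balls is labelled $+1$, so it lies in $I^s$. Thus $t\le2\kappa_R(X)$. Since $2\kappa_R(X)<R$, we get $d\le2\kappa_R(X)$.

3. Fix a label. Let $E$ be the set of centres, within distance $R$ of $I^s$, of balls of radius $R$ on which $f$ has this label. A point of $I^s$ with this label and depth at most $t$ satisfies $R-t\le\operatorname{dist}(x,E)\le R$. If $V(\rho)$ is the volume of the $\rho$-neighbourhood of $E$, then $V(\rho)/\rho^s$ is non-increasing (Kneser [12]). These points therefore have volume at most $V(R)(1-(1-t/R)^s)\lesssim t$. ∎

**Proposition 2:** *The infima of $L_1$ and of $L_\infty$ over samples of $n$ points are both $\asymp n^{-2/(s+1)}$.*

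**Proof:**

1. Let $t$ be small. Take the union of $s$ grids, the $i$-th having step $ct$ in coordinate $i$ and step $c\sqrt t$ in the others. It has $O(t^{-(s+1)/2})$ points. Given a cap of height $t$ and axis $v$, choose $i$ with $|v_i|\ge s^{-1/2}$. Every line in direction $i$ passing within $c'\sqrt t$ of the centre of the inscribed cylinder meets it in a segment of length at least $t/2$. For small $c$, the $i$-th grid therefore meets the cap. Proposition 1 gives the upper bounds.

2. On a ball of radius $2R$, fix $\asymp t^{-(s-1)/2}$ disjoint caps of height $t$. Place its centre uniformly at random in $[1/4,3/4]^s$. Each cap contains $O(nt^{(s+1)/2})$ sample points on average. For $t=cn^{-2/(s+1)}$, some position leaves half of the caps empty, so $L_\infty\ge t/6$. Imposing (1) for all the empty caps at once gives two targets with the same labels that differ on a volume $\gtrsim t$. ∎

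## 3. In the plane, nearly minimal dispersion forces a large error

**Minimal dispersion:**

Let $s=2$ and $h_n=(2/(3\sqrt3\,n))^{1/2}$. It is classical [11, 19] that
$$h_n\le\delta_n\le(1+C_0n^{-1/2})h_n. \tag{2}$$
For the upper bound, take the hexagonal lattice of covering radius $h$, which has one point per area $3\sqrt3h^2/2$. Keep the points within $2h$ of the square and project them onto it. This does not increase their distances to points of the square. At most $(1+Ch)^2(h_n/h)^2n$ points remain, which is at most $n$ for $h=(1+C_0n^{-1/2})h_n$.

**Deficit of a triangle:**

Fix a sample of $n$ points with $\delta=\delta(X)\le(1+\eta)\delta_n$, where $0\le\eta\le1$. Put
$$\varepsilon=\eta+n^{-1/2},\qquad M=1/\delta\asymp\sqrt n,\qquad Y=MX+M\mathbb Z^2\subset\mathbb C.$$
Every point of the plane is within distance $1$ of $Y$. Take a periodic Delaunay triangulation of $Y$, with closed triangles. Its circumdiscs miss $Y$, so their radii are at most $1$. As in the classical proof of the covering bound [3], the deficit
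$$D(T)=\tfrac{3\sqrt3}4-\operatorname{area}(T)$$
is non-negative. Counting angles shows that a period contains at most $2n$ triangles. By (2),
$$\sum_{T\text{ in a period}}D(T)\le\tfrac{3\sqrt3}2n-M^2=M^2\big((\delta/h_n)^2-1\big)\lesssim\varepsilon M^2. \tag{3}$$
For a set $B$, let $D(B)$ be the sum of the deficits of the triangles that meet $B$.

**Orientation of a triangle:**

Call $T$ *good* if $D(T)\le d_0$, a small absolute constant, and *bad* otherwise. A triangle with circumradius $r_T$ and angles $\theta_j$ has area $2r_T^2\prod_j\sin\theta_j$. The product has a non-degenerate maximum at the equilateral shape. So a good triangle is within $O(\sqrt{D(T)})$ of an equilateral triangle of side $\sqrt3$, and has area at least $1$.

For good $T$, take an orientation-preserving real-linear map $z\mapsto\alpha z+\beta\bar z$ sending its six oriented edge vectors to the six numbers $\sqrt3e^{ij\pi/3}$. It is unique up to multiplication by a sixth root of unity, and $\big||\alpha|-1\big|+|\beta|\lesssim\sqrt{D(T)}$. Define on $T$
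$$P=\alpha^6,\qquad S=6\alpha^5\beta.$$
These do not depend on the choice of the map. On bad triangles set $P=S=0$. Both functions are bounded, and on every triangle
$$\big||P|-1\big|+|S|\lesssim\sqrt{D(T)}. \tag{4}$$

The function $P$ is a version of the sixfold order parameter of Halperin and Nelson [8]. The next lemma is modelled on the rigidity estimate of Friesecke, James and Müller [4] and on its versions with dislocations [15, 17]. Those estimates concern a single-valued matrix field. Working with $P$ and $S$ avoids choosing one, so the defects may be of any type.

**Lemma 1:** *For every $x$ and $\rho\ge1$ there is a complex number $p(x,\rho)$ of modulus $1$ such that, with $B=B(x,12\rho)$,*
$$\frac1{\rho^2}\int_{B(x,3\rho)}|P-p(x,\rho)|\lesssim\sigma:=\frac{\sqrt{D(B)}+D(B)}\rho.$$

**Proof:**

1. If $w$ is an edge vector of a good triangle $T$, then $(\alpha w+\beta\bar w)^6=27$. Expanding and using $|\beta|^2\lesssim D(T)$ gives
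$$Pw+S\bar w=27w^{-5}+O(D(T)).$$
The main term depends only on the edge. So the jump of $Pw+S\bar w$ across the common edge of $T$ and $T'$ is $O(D(T)+D(T'))$. This remains true if either triangle is bad, since the jump is always bounded.

   Apply Stokes' formula on each triangle to a test function times the form $P\,dz+S\,d\bar z$. We obtain, in the sense of distributions,
$$\bar\partial P=\partial S+\mu,$$
where $\mu$ is a measure on the edges with $|\mu|(B)\lesssim D(B)$.

2. Let $\mathcal C$ be convolution with $1/(\pi z)$. Then $\bar\partial\mathcal C$ is the identity, and the Beurling transform $\partial\mathcal C$ is an isometry of $L^2$. By Weyl's lemma,
$$\Phi=P-\partial\mathcal C(S1_B)-\mathcal C(\mu|_B)$$
is holomorphic in $B$. By (4) and Cauchy–Schwarz, the second term has $L^1(B)$ norm $O(\rho\sqrt{D(B)})$. By Fubini, the third has norm $O(\rho D(B))$. Using (4) again,
$$\int_B|P-\Phi|+\int_B\big||\Phi|-1\big|\lesssim\sigma\rho^2. \tag{5}$$

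3. Since $P$ is bounded, we may assume that $\sigma$ is small. Holomorphic functions on the unit disc whose moduli tend to $1$ in $L^1$ form a normal family, and all their limits are constants of modulus $1$. So (5) implies $|\Phi|\ge1/2$ on $B(x,6\rho)$.

   On that disc $\log|\Phi|$ is harmonic, with mean absolute value $O(\sigma)$. Interior estimates give $\big|\log|\Phi|\big|+\rho|\Phi'/\Phi|\lesssim\sigma$ on $B(x,3\rho)$. Take $p(x,\rho)=\Phi(x)/|\Phi(x)|$. Then $|\Phi-p(x,\rho)|\lesssim\sigma$ there, and (5) finishes the proof. ∎

**Empty corridors:**

**Lemma 2:** *There is an absolute constant $\gamma_0\in(0,1)$ with the following property. Let $r\ge20$, $\gamma\le\gamma_0$ and $D(B(x,12r))\le\gamma^2$. Let $\tau$ be any solution of $\tau^6p(x,r)=1$. Then the set of $z\in B(x,r)$ for which the segment $J_z=z+[-r,r]\tau$ is at distance at least $1/18$ from $Y$ has area at least $r^2/50$.*

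**Proof:**

1. If $\gamma_0^2<d_0$, all the triangles meeting $B(x,2r)$ are good. They lie in $B(x,3r)$, and there are $O(r^2)$ of them. Put
$$W(T)=|P_T-p(x,r)|+\sqrt{D(T)}.$$
By Lemma 1 and Cauchy–Schwarz, these weights have sum $O(\gamma r)$.

   A given triangle meets $J_z$ only for $z$ in a set of area $O(r)$. By Markov's inequality,
$$\sum_{T\cap J_z\ne\emptyset}W(T)\le\sqrt\gamma \tag{6}$$
for all $z\in B(x,r)$ outside a set of area $O(\sqrt\gamma\,r^2)$.

   Call $z$ *central* if its three barycentric coordinates in its triangle are at least $0.3$. Central points fill one hundredth of each triangle, so their area in $B(x,r)$ is at least $\pi(r-2)^2/100\ge r^2/40$. For small $\gamma_0$, those that satisfy (6) have area at least $r^2/50$. Fix one of them, $z$.

2. Regard $J_z$ as horizontal, at height $0$. The edge vectors of a triangle $T$ meeting $J_z$ are within $O(W(T))$ of the numbers $\sqrt3\,\tau e^{ij\pi/3}$. So $T$ has one *flat* edge, of vertical extent $O(W(T))$, and two edges of vertical extent $3/2+O(W(T))$. Since $z$ is central, the vertices of its triangle $T_0$ have absolute height at least $0.45-CW(T_0)$.

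   Follow $J_z$ from $z$ in either direction, through triangles $T_0,T_1,\dots$. We claim that the vertices of $T_j$ have absolute height at least
$$0.45-C\sum_{i\le j}W(T_i),$$
which is at least $1/3$ by (6). If this holds for $T_j$, the segment leaves $T_j$ through the interior of an edge of vertical extent at least $2/3$. That edge is not the flat edge of $T_{j+1}$. The new vertex of $T_{j+1}$ is therefore joined to one of its endpoints by the flat edge, and the claim follows.

3. Let $y\in J_z$ lie in a triangle $T$ with vertices $v_i$ and circumcentre $o$. If $\lambda_i$ are its barycentric coordinates, then
$$r_T^2-|y-o|^2=\sum_i\lambda_i|y-v_i|^2. \tag{7}$$
The right side is at least $1/9$. Since $r_T\le1$, the empty circumdisc contains $B(y,1/18)$. ∎

**Choice of the scale:**

Let $Q=[M/3,2M/3]^2$, and let
$$\Omega=\{x\in Q:\ D(B(x,12\rho))\le A\varepsilon\rho^2\ \text{ for all }\rho\ge1\}.$$
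Place the mass $D(T)$ at the centroid of each triangle. By (3) and the weak-type maximal inequality, $\Omega$ fills at least half of $Q$ when $A$ is a large absolute constant. For a small absolute constant $\gamma\le\gamma_0$, put
$$r=\gamma(A\varepsilon)^{-1/2}.$$
If $r\ge20$, Lemma 2 applies at every point of $\Omega$.

**Theorem 1:** *Let $s=2$ and $R\le1/16$. For large $n$ and all $0\le\eta\le1$, every sample of $n$ points with $\delta(X)\le(1+\eta)\delta_n$ satisfies*
$$L_\infty(X)\gtrsim\frac1{\sqrt n+\eta n}+n^{-2/3}.$$

**Proof:**

The second term comes from Proposition 2. The first equals $1/(\varepsilon n)$, which is $O(1/n)$ if $r<20$. So assume $r\ge20$.

Apply Lemma 2 at a point of $\Omega$ and return to the unit square. We get a segment of length $2r\delta$ at distance at least $\delta/18$ from $X$. Its midpoint lies in $[1/4,3/4]^2$, because $r\delta\lesssim n^{-1/4}$. A disc of radius $2R$ tangent to the segment at its midpoint therefore lies in $I^2$.

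The cap of height $t$ at the point of tangency has half-chord at most $\sqrt{4Rt}\le\sqrt t$. It is thus empty for $t=\min(\delta/18,\ r^2\delta^2)\gtrsim1/(\varepsilon n)$. Apply Proposition 1. ∎

**The generalisation error of the minimisers:**

One corridor has too little area to give the same bound for $L_1$. We need a single curve of bounded curvature that runs in corridors for a positive fraction of its length.

**Theorem 2:** *Let $s=2$. For every $K\ge0$ there is $R_0>0$ such that, for $R\le R_0$ and large $n$, every sample of $n$ points with $\delta(X)\le(1+Kn^{-1/2})\delta_n$ satisfies*
$$L_1(X)\asymp n^{-1/2}.$$
*The constants depend only on $K$ and $R$.*

**Proof:**

The upper bound follows from Proposition 1 and $\kappa_R\le2\delta$. For the lower bound, take $\eta=Kn^{-1/2}$ and put $k=\gamma/r^2$. Then $r\asymp\sqrt M$ and $k\asymp1/M$, with constants depending on $K$ and $\gamma$. The constants denoted by $C$ below are absolute and do not depend on $\gamma$.

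1. *The orientation is Lipschitz on $\Omega$.* For $x\in\Omega$ and $\rho\ge r$, the quantity $\sigma$ of Lemma 1 is at most $\gamma/r+\gamma^2\rho/r^2\le2k\rho$. Comparing the estimates for $\rho$ and $2\rho$ on $B(x,\rho)$ gives $|p(x,\rho)-p(x,2\rho)|\le Ck\rho$. Summing over dyadic radii,
$$|p(x,r)-p(x,2^jr)|\le Ck2^jr.$$
Let $x,x'\in\Omega$ with $|x-x'|\ge r$. Choose $\rho=2^jr$ between $|x-x'|$ and $2|x-x'|$. Both $B(x,3\rho)$ and $B(x',3\rho)$ contain $B(x,\rho)$, so $|p(x,\rho)-p(x',\rho)|\le Ck\rho$. Hence
$$|p(x,r)-p(x',r)|\le Ck|x-x'|. \tag{8}$$

2. *A field of directions.* Divide $Q$ into a fixed number of equal squares, with side $a\le M/100$ such that $ka$ is below a small absolute constant. Thus $a\asymp M$. The set $\Omega$ fills at least half of one of these squares. In it, choose a maximal $2r$-separated subset $\{x_i\}$ of $\Omega$. It has $\gtrsim a^2/r^2$ points.

   By (8), the numbers $p(x_i,r)$ lie in a short arc. Using one branch of the sixth root, choose $\tau_i$ with $\tau_i^6p(x_i,r)=1$ and $|\tau_i-\tau_j|\le Ck|x_i-x_j|$. Take orthonormal coordinates $(u,v)$ with origin $x_1$ and first axis $\tau_1$. The slope of $\tau_i$ is a $Ck$-Lipschitz function of $x_i$, bounded by $1/10$. Extend it to a function $F$ on the plane with the same two bounds.

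   Let $Z_i\subset B(x_i,r)$ be the set given by Lemma 2 for $\tau_i$. These sets are disjoint. Their union $Z$ lies in $B(0,2a)$ and has area $\gtrsim a^2$.

3. *A curve in the corridors.* Let $\varphi_b$ solve $\varphi'=F(u,\varphi)$ with $\varphi_b(0)=b$. The graphs with $|b|\le3a$ cover $Z$. By Gronwall's inequality, $b\mapsto\varphi_b(u)$ is $2$-Lipschitz for $|u|\le2a$. By Fubini, there is one such solution $\varphi$ for which
$$\operatorname{length}\{u:(u,\varphi(u))\in Z\}\gtrsim a.$$
Choose $\gtrsim a/r$ numbers $u_j$ in this set, pairwise at least $r$ apart. Note that $|\varphi''|\le Ck$ almost everywhere.

   Let $z=(u_j,\varphi(u_j))\in Z_i$. For $|u-u_j|\le r/2$, the graph stays within $2r$ of $x_i$, so its slope differs from that of $\tau_i$ by at most $Ckr$. This piece of the graph is therefore within $Ckr^2=C\gamma$ of $J_z$. Fix $\gamma$ so that $C\gamma\le1/36$. The piece is then at distance at least $1/36$ from $Y$.

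4. *Two targets.* Fix a smooth nonzero function $0\le\omega\le1/40$ supported in $(-1/2,1/2)$, and put
$$\psi(u)=\varphi(u)+\sum_j\omega\big((u-u_j)/r\big).$$
The region $\{\varphi(u)\le v<\psi(u)\}$ misses $Y$ and has area $\gtrsim a$. Moreover $|\psi'|\le1$ and $|\psi''|\lesssim k+r^{-2}\lesssim1/M$.

   Let $\Sigma$ be the open $a$-neighbourhood of $[-3a,3a]\times\{-a\}$. Put
$$E_0=\{(u,v):(u,v-\varphi(u))\in\Sigma\},\qquad E_1=E_0\cup\{\varphi(u)\le v<\psi(u)\}.$$
Thus $E_0$ is a sheared stadium, and $E_1$ is obtained by raising its upper side from $\varphi$ to $\psi$. Both lie within $10a$ of $x_1$, hence in the square $[0,M]^2$. In a disc of radius $\gtrsim M$ around any of its boundary points, each set is, in suitable coordinates, a subgraph with bounded slope and second derivative $O(1/M)$. So discs of radius $R_0M$ roll on both sides of both boundaries, for some $R_0=R_0(K)>0$.

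   After division by $M$, the two sets belong to $\mathcal F_R$ for every $R\le R_0$. They give the same labels to $X$ and differ on an area $\gtrsim a/M^2\asymp n^{-1/2}$. ∎

## 4. Sliding the rows of the hexagonal lattice attains the trade-off

Sliding the rows of the lattice along themselves changes the covering radius only to second order. Offsets of size $1/\ell$ between neighbouring rows therefore cost $\ell^{-2}$. We use such offsets to block every corridor longer than $C\ell$.

Sets that come close to all long segments are called dense forests; see the survey [1] and the recent construction [10]. The use of Dirichlet's theorem for this purpose goes back to Peres (see [1]). Forests must work at all scales, but only need bounded density. Here there is one scale, but the covering must be almost optimal.

**The offsets:**

Let $N=2^m$ with $m\ge1$, and let $\ell\ge(m+1)N$ be a multiple of $N$. For $0\le i\le m$, put
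$$\ell_i=N+2^{-i}\ell,\qquad \sigma_i=2^{-i}/\ell_i\le1/\ell.$$
The $i$-th *tent* rises from $0$ with slope $\sigma_i$ over a length $2\ell_i$, then returns to $0$ with slope $-\sigma_i$. The total length of the tents is $4\sum\ell_i\le12\ell$. Place them end to end starting at $0$, continue by zero, and extend to an odd function $g$ on $\mathbb R$.

Then $|g|\le2$ and $g$ is $1/\ell$-Lipschitz. Its primitive $G(y)=\int_{-\infty}^yg$ is $O(\ell)$ and is supported in $[-12\ell,12\ell]$.

**Lemma 3:** *For all real $a,b$ there is an integer $j\in[0,12\ell]$ with $\operatorname{dist}(g(j)-aj-b,\mathbb Z)\le3/N$.*

**Proof:**

By Dirichlet's theorem there are coprime $p,q$ with $1\le q\le N$ and $|qa-p|\le1/N$. Choose $i$ with $2^i\le q<2^{i+1}$. On one of the two sides of tent $i$, the numbers $g(j)-aj-b$ form an arithmetic progression with step
$$\xi=-p/q+\zeta,\qquad |\zeta|=\sigma_i+|a-p/q|.$$
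In particular $1/\ell_i\le q|\zeta|\le3/N$. It suffices to show that every real $y$ is within $3/N$, modulo $1$, of some $j\xi$ with $0\le j\le2\ell_i$.

Since $\ell_i|\zeta|\ge1/q$, some integer $j_0\in[0,\ell_i]$ puts $j_0\zeta$ within $|\zeta|$ of $y+q^{-1}\mathbb Z$. The same then holds for $j_0\xi$. By coprimality, some $0\le j_1<q$ puts $j_0\xi-j_1p/q$ within $|\zeta|$ of $y+\mathbb Z$. Then $(j_0+j_1)\xi$ is within $q|\zeta|\le3/N$ of $y+\mathbb Z$, and $j_0+j_1\le2\ell_i$. ∎

**The displacement:**

We work in lattice coordinates. Let $H=1000\ell$. Take a smooth cut-off $0\le\chi\le1$, equal to $1$ on $[-970\ell,970\ell]$ and to $0$ outside $[-980\ell,980\ell]$, with $|\chi'|\lesssim\ell^{-1}$ and $|\chi''|\lesssim\ell^{-2}$. Define the *horizontal patch* and the *vertical patch* as the vector fields
$$\big(\chi(x)g(y),\,-\chi'(x)G(y)\big)\qquad\text{and}\qquad\big(-\chi'(y)G(x),\,\chi(y)g(x)\big).$$
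Centre a horizontal patch at $(iH,jH)$ when $i+j$ is even, and a vertical patch there when $i+j$ is odd. The supports are disjoint and are arranged as in a basket weave.

Let $U=(U_1,U_2)$ be the sum of the patches. It is bounded by an absolute constant and is $O(1/\ell)$-Lipschitz. Moreover,
$$\partial_xU_1=-\partial_yU_2,\quad\text{and this function is $O(\ell^{-2})$-Lipschitz}. \tag{9}$$
Let $\Lambda$ be the linear map with $\Lambda(1,0)=\sqrt3$ and $\Lambda(0,1)=\sqrt3e^{i\pi/3}$. Put
$$Y_{\ell,N}=\{\Lambda(z+U(z)):z\in\mathbb Z^2\}.$$

**Lemma 4:** *For large $\ell$, the covering radius of $Y_{\ell,N}$ is at most $1+C\ell^{-2}$, and every segment of length $C\ell$ passes within $C/N$ of $Y_{\ell,N}$.*

**Proof:**

1. *Covering radius.* Cut each unit square of $\mathbb Z^2$ along its descending diagonal. The map $\Lambda$ makes the resulting triangles equilateral, with circumradius $1$. Interpolate $U$ affinely on each triangle. The gradient of the interpolant is $O(1/\ell)$. Its trace is the mean of $\partial_xU_1$ on the horizontal edge plus the mean of $\partial_yU_2$ on the vertical edge. By (9), this is $O(\ell^{-2})$.

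   Each displaced triangle is thus a translate of the image of an equilateral one by a matrix $I+E$, with $\|E\|\lesssim1/\ell$ and $|\operatorname{tr}E|\lesssim\ell^{-2}$. The circumradius is a smooth function of $E$ near $0$. Its differential at $0$ is invariant under conjugation by the six symmetries of the triangle, so it is a multiple of the trace. The circumradius is therefore $1+O(\ell^{-2})$.

   A continuous bounded perturbation of the identity is surjective, so the displaced triangles cover the plane. By (7), every point of a triangle is within one circumradius of a vertex.

2. *Lines that cross a patch.* Use coordinates centred at a horizontal patch. Say that the line $x=ay+b$ *crosses* it if $|ay+b|\le969\ell$ for $0\le y\le12\ell$. In that case Lemma 3 gives integers $i,j$ with $0\le j\le12\ell$ and
$$|i+g(j)-aj-b|\le3/N.$$
Since $|i|\le970\ell$, we have $U(i,j)=(g(j),0)$. So a displaced point lies within $3/N$ of this piece of the line. The same holds for vertical patches, with the coordinates exchanged.

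3. *Every segment of length $10H$ crosses a patch.* Exchanging the coordinates only translates the pattern. We may thus suppose that the segment lies on a line $x=ay+b$ with $|a|\le1$. Its ordinates cover $[(j-1)H,(j+2)H]$ for some integer $j$. Let $x_0$ and $x_1$ be its abscissae at $y=jH$ and $y=(j+1)H$.

   If either is within $957\ell$ of the centre of a horizontal patch of its row, the segment crosses that patch. Otherwise each is within $43\ell$ of the centre of a vertical patch. The abscissae of these two centres differ by an odd multiple of $H$, so $|a|H\ge H-86\ell$ and $|a|\ge1/2$. In coordinates centred at the first of them, the line satisfies $|y|\le2(43+12)\ell$ for $0\le x\le12\ell$. The segment therefore crosses that vertical patch.

   Applying $\Lambda$ changes lengths only by constant factors. ∎

**Theorem 3:** *Let $s=2$ and $R\le1/16$. For large $n$ and all $0\le\eta\le1$, there is a sample of $n$ points with $\delta(X)\le(1+\eta)\delta_n$ and*
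$$L_1(X)+L_\infty(X)\lesssim\frac1{\sqrt n+\eta n}+\Big(\frac{\log n}n\Big)^{2/3}.$$

**Proof:**

Let $C_1$ be a large absolute constant. If $\eta\le C_1n^{-1/2}$, any minimiser of the dispersion works, by Proposition 1.

Otherwise choose $N=2^m\asymp n^{1/6}(\log n)^{-2/3}$. Let $\ell$ be the least multiple of $N$ that is at least $(m+1)N+C_1\eta^{-1/2}$. Scale $Y_{\ell,N}$ by $h=(1+C_0n^{-1/2})h_n$, keep the points within $2h$ of the square, and project them onto it. Since $U$ is bounded, the count used for (2) gives at most $n$ points, after enlarging the absolute constant $C_0$. Add arbitrary points to reach $n$. By Lemma 4 and (2),
$$\delta(X)\le(1+C\ell^{-2})(1+C_0n^{-1/2})\delta_n\le(1+\eta/3)^2\delta_n\le(1+\eta)\delta_n.$$

A cap of height $t$ contains a rectangle with sides $\sqrt{Rt}$ and $t/2$. By Lemma 4, a cap inside the square meets $X$ as soon as $\sqrt{Rt}\ge Ch\ell$ and $t\ge Ch/N$. Hence
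$$\kappa_R(X)\lesssim h^2\ell^2+\frac hN\lesssim\frac1{\eta n}+\Big(\frac{\log n}n\Big)^{2/3}.$$
Apply Proposition 1. ∎

**Comparison with the maximum norm in higher dimension:**

Dispersion is often defined with the maximum norm. For $m^s\le n<(m+1)^s$, its minimum is then $1/(2m)$, attained by the centred grid (Sukharev [18]). In dimension at least three, rows in different directions can slide without meeting, as is familiar from cube tilings. The conflict found in Section 3 then disappears, up to a logarithm.

**Proposition 3:** *Let $s\ge3$ and $0<\theta<1$. For large $m$ and $m^s+\theta m^{s-1}\le n<(m+1)^s$, some exact minimiser of the maximum-norm dispersion satisfies $L_1(X)+L_\infty(X)\lesssim(\log n/n)^{2/(s+1)}$. The constant also depends on $\theta$.*

**Proof:**

Tile $I^s$ by $m^s$ cubes, indexed by integer vectors. Fix an integer $q\ge s$ with $2sq^{1-s}\le\theta$. Select a column in direction $i$ when its other $s-1$ indices are all congruent to $i$ modulo $q$. Selected columns in different directions are disjoint, because they differ in a third index. There are at most $\theta m^{s-1}$ of them.

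Slide each selected column along its axis by an independent uniform offset in $[0,1/m]$, and add one cube to fill the gap. Take the centres of all the cubes, project them onto $I^s$, and add arbitrary points to reach $n$. The dispersion is $1/(2m)$.

Let $t=(A\log n/n)^{2/(s+1)}$ with $A$ large, so that $mt\to0$ and $m\sqrt t\to\infty$. Consider a cylinder in $I^s$ of height $t/4$ and radius $\sqrt{Rt}/4$. As in Proposition 2, it meets $\gtrsim(m\sqrt t)^{s-1}$ selected axes in segments of length at least $t/4$. It is therefore empty with probability at most
$$\exp(-cm^st^{(s+1)/2})\le n^{-c'A}.$$
Taking centres and axes in $n^{-2}$-nets gives $n^{O(1)}$ such cylinders, and every cap of height $t$ of a ball of radius $R$ in $I^s$ contains one of them. For large $A$, some choice of the offsets leaves none of them empty. Apply Proposition 1. ∎

## 5. Conclusion and discussion

For $s=2$, $R\le1/16$ and $0\le\eta\le n^{-1/3}(\log n)^{-2/3}$, Theorems 1 and 3 give
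$$\inf\{L_\infty(X):|X|=n,\ \delta(X)\le(1+\eta)\delta_n\}\asymp\frac1{\sqrt n+\eta n}.$$
Euclidean dispersion is therefore not an optimal criterion for worst-case classification in the plane. To keep all mistakes within distance $t$ of the boundary, its minimisers need about $t^{-2}$ labels, while about $t^{-3/2}$ suffice. The loss arises only in the last stage of the minimisation: a relative slack of $n^{-1/3}$ removes it up to a logarithm. Proposition 1 suggests the height of the largest empty cap as the quantity to minimise instead.

These are worst-case results. They do not contradict the experiments of [5], which concern the average error of support vector machines in dimension three.

Three questions remain open.

1. We do not know whether the logarithm in Theorem 3 is needed when $\eta$ is near $n^{-1/3}$.
2. For $L_1$, our matching lower bound requires a small radius $R$ and $\eta=O(n^{-1/2})$. For larger $\eta$, the rows may bend faster than an admissible boundary can, so the $L_1$ trade-off may differ from the one above.
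3. Our lower bounds for minimisers use the solution of the planar covering problem. For the Euclidean distance in dimension $s\ge3$ the thinnest covering is unknown, and Proposition 3 shows that the conclusion does not hold for every norm and dimension.
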